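\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\AND}{AND}
\DeclareMathOperator{\XOR}{XOR}
\DeclareMathOperator{\ent}{H}
\DeclareMathOperator{\IC}{IC}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Pen}{Pen}
\def\ext{{\mathrm{ext}}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\title{Trading external information complexity for error:\\ every exponent between $1/2$ and $1$ occurs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two questions on the external information that is saved when a two-party function is computed with point-wise error $\epsilon$ instead of no error. (1) Which orders of magnitude can the saving have for a fixed function and distribution? Li showed that it lies between $\Omega(\epsilon)$ and $O(h(\sqrt\epsilon))$, unless the zero-error complexity vanishes. We give one Boolean function, an $8\times 7$ matrix, such that for every real $\alpha\in[1/2,1]$ the saving is $\Theta(\epsilon^\alpha)$ under a suitable distribution. These distributions do not have full support, and for $1/2<\alpha<1$ they all have the same support. (2) How small can the prior-free saving be? We show that it is at least $h(\epsilon)/32$ for every non-constant total function and every $\epsilon\le 1/2$, for both external and internal information. This answers a question of Li. We also answer Li's question on the exact prior-free complexity of $\XOR$ at every error.
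\end{abstract}

\section{Introduction}

The information complexity of a function is the least amount of information about the inputs that two players must reveal in order to compute it. The information may be measured as seen by the players (internal information) or by an observer (external information) \cite{BBCR,Bra}. Its dependence on the error matters in applications. For instance, the way in which the communication complexity of set disjointness depends on a small error is derived from the same question for the information complexity of the two-bit $\AND$ \cite{BGPW,DFHL}.

Dagan, Filmus, Hatami and Li \cite{DFHL} studied this dependence for internal information, and Li \cite{Li} continued with external information. Let $\IC^\ext_\mu(f,\epsilon)$ be the external information complexity of $f$ under a distribution $\mu$, when the error is at most $\epsilon$ on every input (see Section \ref{sec:def}). Let $h$ be the binary entropy. By \cite[Theorems 6 and 7]{Li}, if $\IC^\ext_\mu(f,0)>0$ then for small $\epsilon$,
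\begin{equation}\label{eq:Li}
\Omega(\epsilon)\le \IC^\ext_\mu(f,0)-\IC^\ext_\mu(f,\epsilon)\le O(h(\sqrt\epsilon)).
\end{equation}
We call the middle quantity the \emph{saving}. It is exactly $2\epsilon$ for $\XOR$ under the uniform distribution on $\{00,11\}$ \cite[Theorem 10]{Li}. It is $\Theta(h(\epsilon))$ for $\AND$ under a product distribution of full support \cite{DFHL}. This paper asks how far \eqref{eq:Li} and its prior-free version can be improved. Table \ref{table:results} lists the answers.

\begin{table}[ht!]
\centering
\caption{The saving from a small point-wise error $\epsilon$, in the non-trivial cases.}\label{table:results}
\smallskip
\begin{tabular}{|c|c|c|}
\hline
 & \cite{DFHL,Li} & this paper\\
\hline
external, fixed $\mu$ & examples of order $\epsilon$, $h(\epsilon)$ & examples of order $\epsilon^\alpha$, $\frac12\le\alpha\le1$\\
\hline
external, prior-free & at least $\epsilon\IC^\ext(f,0)$ & at least $h(\epsilon)/32$\\
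\hline
internal, prior-free & at least $c_f\,h(\epsilon)$ & at least $h(\epsilon)/32$\\
\hline
\end{tabular}
\end{table}

One might hope to replace \eqref{eq:Li} by a short list of possible orders. One might also hope to read the right order from $f$ and the support of $\mu$, as one can for the vanishing of information complexity \cite[Theorem 3]{Li}. Our main result rules out both. There is a function $f:[8]\times[7]\to\{0,1\}$ such that for every real $\alpha\in[1/2,1]$, some distribution $\mu_\alpha$ satisfies
\begin{equation}\label{eq:main}
\IC^\ext_{\mu_\alpha}(f,0)-\IC^\ext_{\mu_\alpha}(f,\epsilon)=\Theta(\epsilon^\alpha),
\end{equation}
with constants depending on $\alpha$, see Theorem \ref{thm:main}. For $1/2<\alpha<1$ the distributions are supported on the same $16$ inputs and depend continuously on $\alpha$. Thus every power of $\epsilon$ that \eqref{eq:Li} permits does occur, including the irrational ones. In particular, the power of $\epsilon$ in the upper bound of \eqref{eq:Li} is best possible. This answers \cite[Problem 1]{Li} up to a logarithmic factor, which we do not study.

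The exponent arises as follows. Under $\mu_\alpha$ there are many optimal zero-error protocols. Either player can move a certain likelihood ratio at no cost, as long as it stays in an interval $[1/r,r]$ determined by $\mu_\alpha$. By pushing the ratio back and forth, the players occasionally reach a node where the distribution is $\mu_\alpha$ again, but which one particular input outside the support is far less likely to reach. At that node they can afford to ignore this input. The length of the interval determines how often such a node can be reached, and it gives $\alpha=(r+1)/(2r)$.

To show that no protocol does better we use a separately concave potential, a method due in this area to Ma and Ishwar \cite{MI} and to Braverman, Garg, Pankratov and Weinstein \cite{BGPW}. Our potential is a perturbation of Burkholder's function for martingale transforms \cite{Bur}, and the walk above is of the staircase type known to be extremal in that theory (see \cite{BSV}). Optimality at zero error is certified by a weighted rectangle bound, in the spirit of the duality for graph entropy \cite{CKLMS}. Wunderlich \cite{Wun} recently applied rectangle bounds and concave potentials to the zero-error external complexity of small matrices.

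Next consider the prior-free complexity $\IC^\ext(f,\epsilon)=\max_\mu\IC^\ext_\mu(f,\epsilon)$. Li asked whether the linear lower bound on the saving can be raised to $\Omega(h(\epsilon))$ in this setting \cite[Problem 2]{Li}. We show that it can, with an absolute constant. For every non-constant total function $f$ and every $0\le\epsilon\le1/2$,
\begin{equation}\label{eq:pf}
\IC^\ext(f,0)-\IC^\ext(f,\epsilon)\ge h(\epsilon)/32,
\end{equation}
see Theorem \ref{thm:pf}. The same holds for internal information, where the constant in \cite{DFHL} depends on $f$. The proof uses the private cheating of \cite{DFHL,Li}. The new step is that if cheating saves little under $\mu$, then $\mu$ is not a hardest distribution.

Lastly, Li asked for the exact value of $\IC^\ext(\XOR,\epsilon)$ \cite[Problem 4]{Li}. A short argument (Theorem \ref{thm:xor}) gives, for $0\le\epsilon\le1/2$,
\[
\IC^\ext(\XOR,\epsilon)=2-2h\Big(\frac{1-\sqrt{1-2\epsilon}}{2}\Big).
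\]

Section \ref{sec:def} contains definitions and tools. Section \ref{sec:example} describes the function and the distributions, and Section \ref{sec:power} proves \eqref{eq:main}. Section \ref{sec:pf} proves \eqref{eq:pf}, and Section \ref{sec:tight} gives examples for which its order is tight. Section \ref{sec:open} lists open problems.

\section{Information complexity and some tools}\label{sec:def}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$. An input $(x,y)$ is abbreviated to $xy$, so that $53$ means row $5$ and column $3$. Logarithms are in base $2$. Entropy, mutual information and divergence are denoted by $\ent$, $I$ and $D$; see \cite{CT}. We use Pinsker's inequality $D(\sigma\|\sigma')\ge\|\sigma-\sigma'\|_1^2/(2\ln2)$, and the estimates $\epsilon\le h(\epsilon)\le2\epsilon\log(1/\epsilon)$ for $0<\epsilon\le1/2$.

\subsection{Protocols and information complexity}

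All functions $f:\cX\times\cY\to\cZ$ are total and all sets are finite. A protocol is a finite binary tree with an output at each leaf. At each internal node one player sends a bit, using her or his input and private randomness. By the rectangle property \cite[Lemma 1]{Li}, an input $xy$ reaches a node $v$ with probability
\[
p_{xy}(v)=a_x(v)\,b_y(v),
\]
where $a_x(v)$ and $b_y(v)$ are the products of the probabilities of Alice's and of Bob's bits on the path to $v$. We omit $v$ when it is clear. Given a distribution $\mu$, a leaf $\ell$ has probability $m_\ell=\sum_{xy}\mu(xy)p_{xy}(\ell)$. If $m_\ell>0$, the distribution of the input at $\ell$ is $\mu_\ell(xy)=\mu(xy)p_{xy}(\ell)/m_\ell$.

Let $\Pi$ be the transcript of $\pi$ on $XY\sim\mu$. The external and internal information costs are
\[
\IC^\ext_\mu(\pi)=I(XY;\Pi)=\ent(\mu)-\sum_\ell m_\ell\ent(\mu_\ell),
\qquad
\IC_\mu(\pi)=I(X;\Pi|Y)+I(Y;\Pi|X).
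\]
One has $\IC_\mu(\pi)\le\IC^\ext_\mu(\pi)$, with equality when $\mu$ is a product distribution \cite{BBCR}.

\begin{definition}
A protocol \emph{computes $[f,\epsilon]$} if on every input, inside or outside the support of $\mu$, it errs with probability at most $\epsilon$. We let $\IC^\ext_\mu(f,\epsilon)$ be the infimum of $\IC^\ext_\mu(\pi)$ over these protocols, and $\IC^\ext(f,\epsilon)=\max_\mu\IC^\ext_\mu(f,\epsilon)$. The internal cost gives $\IC_\mu(f,\epsilon)$ and $\IC(f,\epsilon)$ in the same way.
\end{definition}

Both costs are concave and continuous in $\mu$, and linear under a public random choice of protocol. The minimax theorem therefore gives the following.

\begin{lemma}[\cite{Bra}; see also {\cite[Section 1.2.3]{DFHL}}]\label{lem:minimax}
For every $C>\IC^\ext(f,0)$ there is a protocol $\pi$ that computes $[f,0]$ and has $\IC^\ext_\nu(\pi)\le C$ for all $\nu$. The same holds for internal information.
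\end{lemma}

\subsection{Separately concave functions}

A protocol is \emph{positive} if the vectors $a(v)$ and $b(v)$ have positive entries at every node. A \emph{potential} is a function $U(a,b)$ of two positive vectors that is concave and homogeneous of degree one in each vector when the other is fixed.

\begin{lemma}[cf.\ \cite{MI,BGPW}]\label{lem:potential}
If $U$ is a potential, then every positive protocol satisfies $\sum_\ell U(a(\ell),b(\ell))\le U(\mathbf 1,\mathbf 1)$.
\end{lemma}

\begin{proof}
A bit of Alice splits $(a,b)$ into $(a',b)$ and $(a'',b)$ with $a'+a''=a$. Concavity and homogeneity give $U(a',b)+U(a'',b)\le U(a,b)$. The same holds for Bob, and the root has $a=\mathbf 1$, $b=\mathbf 1$.
\end{proof}

The next lemma is the concave analogue of the usual gluing of superharmonic functions.

\begin{lemma}\label{lem:glue}
Let $V$ be concave on an open convex set $E\subseteq\mathbb R^n$, and let $\Omega\subseteq E$ be open. Let $W$ be continuous on the closure of $\Omega$ in $E$, and concave on every segment in $\Omega$. Suppose $V\le W$ on the boundary of $\Omega$ in $E$. Then the function $U$ that equals $\min\{V,W\}$ on $\Omega$ and $V$ on $E\setminus\Omega$ is concave.
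\end{lemma}

\begin{proof}
The boundary condition makes $U$ continuous. Suppose $U$ falls below its chord on some segment, and let $t$ be the first point of the segment where $U$ minus the chord is smallest. Then $U(t)<(U(t-s)+U(t+s))/2$ for all small $s\neq0$ parallel to the segment. This is impossible if $t\in\Omega$, because $U$ is concave near $t$. It is also impossible if $t\notin\Omega$, because then $U(t)=V(t)$, while $U\le V$ everywhere.
\end{proof}

\section{A function and a family of distributions}\label{sec:example}

\subsection{The function}

In Sections \ref{sec:example} and \ref{sec:power}, $f$ is the following function. Next to it is a weight function $w$, in which dots stand for zeros.
\begin{equation}\label{eq:f}
f=\begin{pmatrix}
0&1&0&1&1&1&0\\
1&0&0&0&1&1&0\\
0&0&0&1&0&1&0\\
1&0&1&0&1&1&0\\
1&1&1&1&0&0&0\\
1&1&1&1&0&0&1\\
0&1&0&1&0&0&0\\
1&0&0&0&0&0&0
\end{pmatrix},
\qquad
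w=\frac1{70}\begin{pmatrix}
28&\cdot&\cdot&\cdot&\cdot&\cdot&1\\
\cdot&47&\cdot&\cdot&\cdot&\cdot&1\\
\cdot&\cdot&20&\cdot&\cdot&\cdot&\cdot\\
\cdot&\cdot&\cdot&20&\cdot&\cdot&\cdot\\
\cdot&\cdot&\cdot&\cdot&20&\cdot&\cdot\\
\cdot&\cdot&\cdot&\cdot&\cdot&27&\cdot\\
1&\cdot&\cdot&\cdot&20&1&20\\
\cdot&1&\cdot&\cdot&1&1&1
\end{pmatrix}.
\end{equation}
Let $S$ be the support of $w$. Then $|S|=16$, $w(S)=3$, and $f=0$ on $S$. We need five rectangles $R_i$, and the sets $S_i=S\cap R_i$:
\begin{align*}
R_1&=\{1,3,7\}\times\{1,3,7\}, & S_1&=\{11,17,33,71,77\},\\
R_2&=\{2,3,8\}\times\{2,3,7\}, & S_2&=\{22,27,33,82,87\},\\
R_3&=\{2,4,8\}\times\{2,4,7\}, & S_3&=\{22,27,44,82,87\},\\
R_4&=\{5,6,7,8\}\times\{5,6\}, & S_4&=\{55,66,75,76,85,86\},\\
R_*&=\{3,5,7\}\times\{3,5,7\}, & S_*&=\{33,55,75,77\}.
\end{align*}
For $i\in[4]$ we have $f=0$ on $R_i$ and $w(R_i)=1$. So the restriction $w_i$ of $w$ to $R_i$ is a distribution. The rectangle $R_*$ has the larger weight $8/7$, and $f=0$ on $R_*$ except at the input $53$.

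\begin{definition}
Two inputs $xy,x'y'\in S$ \emph{conflict} if one of $xy'$ and $x'y$ lies in $f^{-1}(1)$, and the other lies in $f^{-1}(1)\cup S$.
\end{definition}

\begin{lemma}\label{lem:conflict}
Let $L\subseteq S$ have $w(L)\ge1$ and contain no conflicting pair. Then either $L\supseteq S_*$, or $L=S_i$ for some $i\in[4]$. In the second case every element of $S\setminus L$ conflicts with an element of $L$.
\end{lemma}

\begin{proof}
The following conflicts are read from \eqref{eq:f}:
\begin{itemize}
\item $11$ conflicts with every element of $S\setminus S_1$;
\item $22$ conflicts with every element of $S\setminus(S_2\cup S_3)$;
\item $66$ conflicts with every element of $S\setminus S_4$;
\item $44$ conflicts with $33$ and with $55$.
\end{itemize}
If $L$ contains $11$, $22$ or $66$, it follows that $L\subseteq S_i$ for some $i\in[4]$, and $w(L)\ge1$ forces $L=S_i$. Otherwise $L$ consists of some of the five inputs of weight $20/70$ and some of the eight of weight $1/70$. As $3\cdot20+8<70$, it contains at least four of the five. This excludes $44$, so $L\supseteq S_*$. The last claim follows from the list.
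\end{proof}

\subsection{The distributions}

Fix $1/2<\alpha<1$. Until the end of Section \ref{sec:upper}, implied constants depend only on $\alpha$. Put
\[
r=\frac1{2\alpha-1}>1,\qquad d=\frac1{1-\alpha}>2,\qquad\text{so that}\qquad \frac1r=1-\frac2d,\qquad \frac{r+1}{r-1}=d-1.
\]
For $z\in[1/r,r]$ define
\begin{equation}\label{eq:nu}
\nu_z=\frac{w_1+(rz-1)w_2+(r^2-rz)w_3+w_4}{r^2+1},
\qquad\text{and let}\qquad \mu=\mu_\alpha=\nu_1.
\end{equation}
Explicitly,
\begin{equation}\label{eq:mu}
\mu(c)=\frac{w(c)}{r^2+1}\times
\begin{cases}
r, & c=33,\\
r^2-r, & c=44,\\
r^2-1, & c\in\{22,27,82,87\},\\
1, & \text{otherwise.}
\end{cases}
\end{equation}
One obtains $\nu_z$ from $\mu$ by multiplying $\mu(33)$ by $z$ and $\mu(44)$ by $(r-z)/(r-1)$.

For a distribution $\sigma$ on $S$ let
\[
g(\sigma)=\sum_{c\in S}\sigma(c)\log\frac{w(c)}{\sigma(c)}.
\]
If $\sigma$ is supported in $L\subseteq S$, and $w_L$ is the normalized restriction of $w$ to $L$, then
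\begin{equation}\label{eq:gL}
g(\sigma)=\log w(L)-D(\sigma\|w_L)\le\log3.
\end{equation}
Define the \emph{gain} of a protocol under a distribution $\nu$ on $S$ as $G_\nu(\pi)=g(\nu)-\IC^\ext_\nu(\pi)$. Since $g$ differs from the entropy by a linear function,
\begin{equation}\label{eq:gain}
G_\nu(\pi)=\sum_\ell m_\ell\,g(\nu_\ell).
\end{equation}

\begin{lemma}\label{lem:zero}
For every $z\in[1/r,r]$ there is a protocol $\pi_z$ that computes $[f,0]$ and has $G_{\nu_z}(\pi_z)=0$.
\end{lemma}

\begin{proof}
Write $\nu_z=\sum_iq_iw_i$ as in \eqref{eq:nu}, and let $\pi_z$ be the protocol in Figure \ref{fig:zero}. It never errs, and inputs in $S$ are never exchanged. Under $\nu_z$, the probability that the input is $c$ and the protocol ends in $R_i$ is $q_iw_i(c)$. So the distribution at every leaf of positive probability is some $w_i$, and $g(w_i)=0$.
\end{proof}

\begin{figure}[ht!]
\begin{framed}
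Bob says whether $y\in\{5,6\}$.
\begin{itemize}
\item[(1)] If so, Alice says whether $x\ge5$. If she does have $x\geq 5$, the input is in $R_4$ and they output $0$.
\item[(2)] If not, Alice says whether $x\in\{5,6\}$. If $x\notin\{5,6\}$, she names one of the rectangles $R_1,R_2,R_3$ that have $x$ as a row, choosing $R_i$ with probability proportional to $q_i$. Bob says whether $y$ is a column of $R_i$, and if so they output $0$.
\item[(3)] In all remaining cases they exchange their inputs and output $f(x,y)$.
\end{itemize}
\end{framed}
\caption{The protocol $\pi_z$.}\label{fig:zero}
\end{figure}

\section{Trading external information complexity for a power of the error}\label{sec:power}

\begin{theorem}\label{thm:main}
Let $f$ be the function in \eqref{eq:f}. For every real $\alpha\in[1/2,1]$ there is a distribution $\mu_\alpha$ such that for $0<\epsilon\le1/2$,
\[
\IC^\ext_{\mu_\alpha}(f,0)-\IC^\ext_{\mu_\alpha}(f,\epsilon)=\Theta(\epsilon^\alpha),
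\]
where the constants depend only on $\alpha$. For $1/2<\alpha<1$ one can take the distribution \eqref{eq:mu}, whose support is $S$.
\end{theorem}

For $1/2<\alpha<1$ we show that the best gain at error $\epsilon$ has order $\epsilon^\alpha$. The two endpoints are simpler, and are left to Section \ref{sec:finish}.

\subsection{The lower bound}

We first check that ignoring the input $53$ is worth a constant.

\begin{lemma}\label{lem:star}
There is a protocol $\pi_*$ that is always correct on all inputs other than $53$, and has $G_\mu(\pi_*)>0$.
\end{lemma}

\begin{proof}
Let $\theta>0$ be small. Alice sends $1$ with probability $\theta$ if $x\in\{5,7\}$, with probability $\theta/r$ if $x=3$, and never otherwise. If she sends $1$, Bob says whether $y\in\{3,5,7\}$. If so, the input is in $R_*$ and they output $0$; if not, they exchange their inputs. If Alice sends $0$, they run the protocol $\pi_1$ of Lemma \ref{lem:zero}.

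By \eqref{eq:mu}, for $c$ in rows $3,5,7$, the input is $c$ and Alice sends $1$ with probability $\theta w(c)/(r^2+1)$. The resulting leaves have supports $S_*$, $\{71\}$ and $\{76\}$. By \eqref{eq:gL}, their contribution to \eqref{eq:gain} is
\[
\frac{\theta}{70(r^2+1)}\Big(80\log\frac87-2\log70\Big).
\]
This is $\Omega(\theta)$, because $80\ln(8/7)>10$ and $2\ln70<9$. If Alice sends $0$, the distribution at a leaf is some $w_i$ with each entry multiplied by $1+O(\theta)$. Its divergence from $w_i$ is $O(\theta^2)$, so these leaves contribute $-O(\theta^2)$. A small enough $\theta$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:lower}
For every $0<\epsilon\le1/2$ there is a protocol $\pi$ that computes $[f,\epsilon]$ and has $G_\mu(\pi)=\Omega(\epsilon^\alpha)$.
\end{lemma}

\begin{proof}
Suppose the current distribution is $\nu_z$ with $1/r<z<r$, and let $z=\theta_0z_0+\theta_1z_1$ be a convex combination of two points of $[1/r,r]$. Let one player send the bit $j$ with probability
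\[
\theta_j\frac{z_j}{z}\ \text{ on input }3,\qquad
\theta_j\frac{r-z_j}{r-z}\ \text{ on input }4,\qquad
\theta_j\ \text{ on all other inputs.}
\]
The inputs $33$ and $44$ are the only elements of $S$ in their rows and columns. Hence, whichever player speaks, the bit is $j$ with probability $\theta_j$ and the distribution becomes $\nu_{z_j}$. We say that the player \emph{moves from $z$ to $z_0$ or $z_1$}.

Let $T=(2/\epsilon)^{1/d}$, let $n$ be a large integer, and let $t=T^{1/n}<r$. Let $\pi$ be the protocol in Figure \ref{fig:walk}.

\begin{figure}[ht!]
\begin{framed}
\begin{itemize}
\item[(1)] Repeat $n$ times:
\begin{itemize}
\item Alice moves from $1$ to $t$ or $1/r$. At $1/r$ they run $\pi_{1/r}$ and terminate.
\item Bob moves from $t$ to $1$ or $r$. At $r$ they run $\pi_r$ and terminate.
\end{itemize}
\item[(2)] Run $\pi_*$.
\end{itemize}
\end{framed}
\caption{A protocol that gains $\Omega(\epsilon^\alpha)$.}\label{fig:walk}
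\end{figure}

Under $\mu$, step (2) is reached with probability
\[
\rho=\Big(\frac{1-1/r}{t-1/r}\cdot\frac{r-t}{r-1}\Big)^n
=\Big(1-\frac{r+1}{r-1}(t-1)+O\big((t-1)^2\big)\Big)^n.
\]
As $n\to\infty$ this tends to $T^{1-d}$. Fix $n$ such that $\frac12T^{1-d}\le\rho\le2T^{1-d}$.

An error can occur only on input $53$ and only in step (2). On this input, the probability that a move continues the loop is the same as under $\mu$ for Alice, and is smaller by the factor $t$ for Bob. So the error is at most $\rho/T\le2T^{-d}=\epsilon$.

The branches that terminate in step (1) have gain $0$ by Lemma \ref{lem:zero}, and step (2) starts from the distribution $\mu$. Hence $G_\mu(\pi)=\rho\,G_\mu(\pi_*)=\Omega(\epsilon^{1-1/d})=\Omega(\epsilon^\alpha)$.
\end{proof}

\subsection{A potential function}

The players could do better if they were able to leave the interval $[1/r,r]$. We now measure the price of leaving it. If $\sigma=\sum_iq_iw_i$ and $u_c=\sigma(c)/w(c)$, then $u_{75}=u_{85}=q_4$, $u_{77}=q_1$, $u_{33}=q_1+q_2$ and $u_{87}=q_2+q_3$. By \eqref{eq:mu}, a node whose distribution is such a mixture satisfies
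\begin{equation}\label{eq:free}
p_{85}\le p_{75},\qquad p_{77}\le rp_{33}\le p_{77}+(r^2-1)p_{87}.
\end{equation}
For positive vectors the first inequality says $a_8\le a_7$. Then $p_{87}\le p_{77}$, and the other two give $p_{33}/p_{77}\in[1/r,r]$.

For $s,t>0$ let $\chi(s,t)=(s-t)_+^2/s$. This function is convex, homogeneous of degree one, non-increasing in $t$, and at most $s$. The \emph{penalty} for violating \eqref{eq:free} is
\[
\pen(a,b)=\chi(p_{85},p_{75})+\chi(p_{77},rp_{33})+\chi\big(rp_{33},\,p_{77}+(r^2-1)p_{87}\big),
\]
where $p_{xy}=a_xb_y$. For a positive protocol let $\Pen(\pi)=\sum_\ell\pen(a(\ell),b(\ell))$. The next lemma makes no assumption on the error of the protocol.

\begin{lemma}\label{lem:drift}
For every positive protocol $\pi$ and every $T>1$,
\[
\frac1T\sum_{\ell:\ p_{33}\ge Tp_{73}}\min\{p_{35},p_{37}\}=O\big(T^{1-d}+\Pen(\pi)\big).
\]
\end{lemma}

\begin{proof}
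\emph{A function of two variables.} Let $F(t)=t^{d-1}-\eta\,t^{d-1/2}$, where the constant $\eta\in(0,1)$ is so small that $F''\ge0$ on $(0,1]$. This is possible since $d>2$. For $A,B\in(0,1]$ write $M=\max\{A,B\}$ and $N=\min\{A,B\}$, and define
\[
\omega(A,B)=2\int_0^MF(t)\,dt-F(M)(M-N).
\]
(With $\eta=0$ this would be Burkholder's function \cite{Bur}, up to a constant factor and a linear change of variables.) The derivative $\partial\omega/\partial A$ equals $F(B)$ for $A<B$, and $F(A)-F'(A)(A-B)$ for $A>B$. The two expressions agree at $A=B$, and the second has derivative $-F''(A)(A-B)\le0$. So $\omega$ is concave in $A$, and by symmetry in $B$.

Put $\delta=\eta/(4d(d+1/2))<1$. Using $1/r=1-2/d$, we get
\[
\omega(A,B)=4\delta M^{d+1/2}+F(M)\,(N-M/r).
\]
Since $0\le F(M)\le M^{d-1}$, it follows that
\begin{equation}\label{eq:omega}
\omega(A,B)\ge2\delta M^{d+1/2}\qquad\text{whenever}\quad N\ge M/r-2\delta M^{3/2}.
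\end{equation}
Also $\omega(M,M)\le M^d$.

\medskip
\emph{The potential.} For positive vectors $a,b$ set
\[
A=\frac{a_3}{Ta_7},\qquad B=\frac{b_7}{Tb_3},\qquad \xi=\frac{a_8}{a_7},\qquad \kappa=Ta_7b_3,
\]
and again let $M=\max\{A,B\}$, $N=\min\{A,B\}$. Then $p_{33}=\kappa A$, $p_{77}=\kappa B$, $p_{37}/T=\kappa AB$ and $p_{35}/T=Ap_{75}$. Moreover,
\begin{equation}\label{eq:penAB}
\pen=p_{75}\,\chi(\xi,1)+\kappa\,\chi(B,rA)+\kappa\,\chi\big(rA,(1+(r^2-1)\xi)B\big).
\end{equation}
Let $\Omega$ be the open set of positive pairs $(a,b)$ with
\[
M<1,\qquad \xi<1+\delta\sqrt M,\qquad N>M/r-2\delta M^{3/2}.
\]
Closures and boundaries are taken within the set of positive pairs. Define
\[
V=\frac{\min\{p_{35},p_{37}\}}T-\frac2{\delta^2}\pen,\qquad\qquad
W=\frac{\kappa\,\omega(A,B)}{2\delta}\quad\text{(for $M\le1$)}.
\]
The function $V$ is a potential. For fixed $b$, the function $W$ is a positive multiple of $a_7\,\omega(a_3/(Ta_7),B)$. This is the perspective of a concave function, so it is concave in $a$. Likewise $W$ is concave in $b$. By \eqref{eq:omega}, $W\ge\kappa M^{d+1/2}>0$ on the closure of $\Omega$.

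We claim that $V\le W$ on the boundary of $\Omega$. There the three inequalities hold weakly, and one of them is an equality.

{\noindent\bf Case 1}: $M=1$. Then $W\ge\kappa\ge\kappa AB=p_{37}/T\ge V$.

{\noindent\bf Case 2}: $\xi=1+\delta\sqrt M$. The first term of \eqref{eq:penAB} gives $\pen\ge p_{75}\delta^2M/2\ge\delta^2p_{35}/(2T)$. So $V\le0$.

{\noindent\bf Case 3}: $N=M/r-2\delta M^{3/2}$. If $M=B$, then $\chi(B,rA)=4r^2\delta^2M^2$. If $M=A$, then
\[
(1+(r^2-1)\xi)B\le r^2B+r^2\delta M^{3/2}=rA-r^2\delta M^{3/2},
\]
so the last term of \eqref{eq:penAB} is at least $\kappa r^3\delta^2M^2$. Either way $\pen\ge\delta^2\kappa AB=\delta^2p_{37}/T$, and $V\le0$.

Let $U=\min\{V,W\}$ on $\Omega$ and $U=V$ elsewhere. Lemma \ref{lem:glue}, applied with $a$ or $b$ fixed, shows that $U$ is separately concave. Since $\Omega$ is invariant under scaling $a$ or $b$, the function $U$ is a potential.

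\medskip
\emph{Conclusion.} We have $U\ge-2\delta^{-2}\pen$ everywhere. If $p_{33}\ge Tp_{73}$, then $A\ge1$ and $U=V$. The root has $A=B=1/T$ and $\xi=1$, so it lies in $\Omega$. Lemma \ref{lem:potential} now gives
\[
\frac1T\sum_{\ell:\ p_{33}\ge Tp_{73}}\min\{p_{35},p_{37}\}-\frac2{\delta^2}\Pen(\pi)
\le U(\mathbf 1,\mathbf 1)\le W(\mathbf 1,\mathbf 1)\le\frac{T^{1-d}}{2\delta}.\qedhere
\]
\end{proof}

\subsection{The upper bound}\label{sec:upper}

\begin{lemma}\label{lem:upper}
If $0<\epsilon\le1/2$ and $\pi$ computes $[f,\epsilon]$, then $G_\mu(\pi)=O(\epsilon^\alpha)$.
\end{lemma}

\begin{proof}
It suffices to treat positive protocols. Indeed, the gain is at most $\log3$, so only $\epsilon\le1/4$ matters. Flipping each bit with a small enough probability then makes the protocol positive, keeps its error below $2\epsilon$, and changes its gain arbitrarily little.

For a leaf $\ell$, let $e_\ell$ be the sum of $p_{xy}(\ell)$ over the inputs $xy$ on which the output of $\ell$ is wrong. Then $\sum_\ell e_\ell\le56\epsilon$. Let $\beta=\min_{c\in S}\mu(c)$, and fix $\tau\in(0,1/32)$ with
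\begin{equation}\label{eq:tau}
h(16\tau)+16\tau\log3\le\tfrac14\log\tfrac{70}{69}.
\end{equation}

\emph{Four types of leaves.} Consider one leaf $\ell$, and write $m=m_\ell$ and $e=e_\ell$. Let
\[
L=\{c\in S:\mu_\ell(c)\ge\tau\},\qquad \phi=1-\mu_\ell(L)\le16\tau<1/2,
\]
and let $\sigma$ be $\mu_\ell$ conditioned on $L$. Splitting $\mu_\ell$ over $L$ and $S\setminus L$, and applying \eqref{eq:gL} to both parts, gives
\begin{equation}\label{eq:split}
g(\mu_\ell)\le(1-\phi)\big(\log w(L)-D(\sigma\|w_L)\big)+h(\phi)+\phi\log3.
\end{equation}

The leaf has \emph{type I} if $e\ge\tau^2\beta m$. Every leaf with output $1$ has this type, since there $e\ge\sum_{c\in S}p_c\ge m$. At a leaf that is not of type I, we have $p_{xy}\le e\le m/\beta$ on $f^{-1}(1)$ and $p_{xy}\le m/\beta$ on $S$. As $p_{xy}p_{x'y'}=p_{xy'}p_{x'y}$, every conflicting pair $c,c'$ satisfies
\begin{equation}\label{eq:conf}
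\mu_\ell(c)\mu_\ell(c')\le\frac{p_cp_{c'}}{m^2}\le\frac e{\beta m}<\tau^2.
\end{equation}
So $L$ contains no conflicting pair. By Lemma \ref{lem:conflict}, such a leaf has one of the following types.
\begin{itemize}
\item \emph{Type II}: $w(L)<1$. Then $w(L)\le69/70$, and $g(\mu_\ell)\le-\frac14\log\frac{70}{69}$ by \eqref{eq:tau} and \eqref{eq:split}.
\item \emph{Type III}: $L=S_i$ for some $i\in[4]$. Each element of $S\setminus L$ conflicts with an element of $L$, so \eqref{eq:conf} gives $m\phi\le16e/(\tau\beta)$.
\item \emph{Type IV}: $L\supseteq S_*$.
\end{itemize}

\emph{The penalty at a leaf.} Put $u_c=\mu_\ell(c)/w(c)\le70$. By \eqref{eq:mu},
\[
\pen=(r^2+1)\,m\,\big(\chi(u_{85},u_{75})+\chi(u_{77},u_{33})+\chi(u_{33},u_{77}+u_{87})\big).
\]
Thus $\pen=O(m)$ at every leaf.

At a leaf of type III we can say more. Take one of the three terms, with first argument $u_c$. If $c\notin L$, the term is at most $u_c\le70\phi$. If $c\in L$, the second argument includes some $u_{c'}$ with $c'\in L$. Indeed, among $S_1,\dots,S_4$, a set that contains $85$ contains $75$, a set that contains $77$ contains $33$, and a set that contains $33$ contains $77$ or $87$. In this case $u_c\ge\tau$ and $|u_c-u_{c'}|\le70\|\sigma-w_L\|_1$, so the term is $O(D(\sigma\|w_L))$ by Pinsker's inequality. Hence
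\[
\pen=O\big(m\phi+mD(\sigma\|w_L)\big)\qquad\text{at leaves of type III.}
\]

Together with \eqref{eq:split}, this shows that for a small enough constant $\gamma>0$,
\[
m\,g(\mu_\ell)+\gamma\pen\le
\begin{cases}
O(e), & \text{type I},\\
0, & \text{type II},\\
O(m\,h(\phi)), & \text{type III},\\
O(m), & \text{type IV}.
\end{cases}
\]
Over the leaves of type III we have $\sum m\phi=O(\epsilon)$, and concavity gives $\sum m\,h(\phi)\le h(\sum m\phi)=O(h(\epsilon))$. Let $Q$ be the total probability of the leaves of type IV. Summing over all leaves, we obtain
\begin{equation}\label{eq:sum}
G_\mu(\pi)+\gamma\Pen(\pi)\le O(h(\epsilon)+Q).
\end{equation}

\emph{The leaves of type IV.} At such a leaf, $\tau m\le p_c\le m/\beta$ for all $c\in S_*$. The output is $0$ and $f(5,3)=1$, so
\[
p_{73}=\frac{p_{53}\,p_{75}}{p_{55}}=O(e).
\]
Let $T=\epsilon^{-1/d}$, so that $T\epsilon=T^{1-d}=\epsilon^\alpha$. If $p_{33}<Tp_{73}$, then $m=O(Te)$, and these leaves contribute $O(\epsilon^\alpha)$ to $Q$. For the remaining ones we use
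\[
\tau^2m^2\le p_{33}\min\{p_{75},p_{77}\}=p_{73}\min\{p_{35},p_{37}\}.
\]
By the Cauchy--Schwarz inequality and Lemma \ref{lem:drift}, they contribute
\[
O\Big(\sqrt{\epsilon\cdot T\big(T^{1-d}+\Pen(\pi)\big)}\Big)=O\Big(\epsilon^\alpha+\sqrt{\epsilon^\alpha\Pen(\pi)}\Big).
\]
Since $h(\epsilon)=O(\epsilon^\alpha)$, inequality \eqref{eq:sum} gives, for some constant $K$,
\[
G_\mu(\pi)\le K\epsilon^\alpha+K\sqrt{\epsilon^\alpha\Pen(\pi)}-\gamma\Pen(\pi)\le\Big(K+\frac{K^2}{4\gamma}\Big)\epsilon^\alpha.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:finish}

Let $1/2<\alpha<1$. A protocol that computes $[f,0]$ satisfies Lemma \ref{lem:upper} for every $\epsilon$, so its gain is at most $0$. With Lemma \ref{lem:zero} this gives $\IC^\ext_\mu(f,0)=g(\mu)$. Hence the saving is the supremum of $G_\mu(\pi)$ over the protocols that compute $[f,\epsilon]$. It is $\Theta(\epsilon^\alpha)$ by Lemmas \ref{lem:lower} and \ref{lem:upper}.

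For the endpoints we follow the analysis of $\XOR$ in \cite[Theorem 10]{Li}. Let $\mu_1$ be uniform on $\{11,22\}$ and let $\mu_{1/2}$ be uniform on $\{33,55\}$. If $\nu$ is uniform on $\{ii,jj\}$, the inequality $h(t)\le2\sqrt{t(1-t)}$ \cite[Lemma 5]{Li} gives
\[
1-\IC^\ext_\nu(\pi)=\sum_\ell m_\ell\,h(\nu_\ell(ii))\le\sum_\ell\sqrt{p_{ii}p_{jj}}.
\]
Let $\pi$ compute $[f,\epsilon]$. The leaves with output $1$ contribute at most $\epsilon$ to the last sum. For the leaves with output $0$ we use $p_{ii}p_{jj}=p_{ij}p_{ji}$ and Cauchy--Schwarz. Under $\mu_1$ they contribute at most $\epsilon$, since $f(1,2)=f(2,1)=1$. Under $\mu_{1/2}$ they contribute at most $\sqrt\epsilon$, since $f(5,3)=1$. So in both cases the zero-error complexity is $1$, and the savings are at most $2\epsilon$ and $\epsilon+\sqrt\epsilon$, respectively.

Under $\mu_1$, the players save $2\epsilon$ by publicly deciding, with probability $2\epsilon$, to output a random bit. Under $\mu_{1/2}$, let Alice accept with probability $1$ if $x=3$ and $\sqrt\epsilon$ if $x=5$. Let Bob accept with probability $\sqrt\epsilon$ if $y=3$ and $1$ if $y=5$. On other inputs they reject. If both accept they output $0$, and otherwise they exchange their inputs. The only error is on input $53$, with probability $\epsilon$. The accepting leaf has probability $\sqrt\epsilon$ and entropy $1$, so this protocol saves $\sqrt\epsilon$. \qed

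\section{The prior-free information complexity}\label{sec:pf}

From now on $f$ is an arbitrary function.

\begin{theorem}\label{thm:pf}
For every non-constant total function $f:\cX\times\cY\to\cZ$ and every $0\le\epsilon\le1/2$,
\[
\IC^\ext(f,0)-\IC^\ext(f,\epsilon)\ge\frac{h(\epsilon)}{32}
\qquad\text{and}\qquad
\IC(f,0)-\IC(f,\epsilon)\ge\frac{h(\epsilon)}{32}.
\]
\end{theorem}

The idea is to let Alice run a zero-error protocol on a false input. If she often arrives at a leaf that her true input cannot reach, then private cheating saves $\Omega(h(\epsilon))$. If she rarely does, she may as well announce the false input and use it every time, which removes her share of the information cost.

\begin{proof}
We treat both statements together; ``cost'' means external cost throughout, or internal cost throughout. Let $C$ be any number larger than the prior-free zero-error complexity. Some row or column of $f$ contains two inputs with different values, and the uniform distribution on them shows $C>1$. By Lemma \ref{lem:minimax} there is a protocol $\pi$ that computes $[f,0]$ with cost at most $C$ under every distribution. Fix $\mu$ and $0<\epsilon\le 1/2$. It suffices to compute $[f,\epsilon]$ with cost at most $C-h(\epsilon)/32$ under $\mu$.

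Let $XY\sim\mu$. Let $X'$ and $Y'$ be distributed as $X$ and $Y$, independently of each other and of $XY$. Write $\Pi_{xy}$ for the transcript of $\pi$ on $xy$. The distribution of $X'Y'$ is a product, so the two costs agree on it, and
\[
I(Y';\Pi_{X'Y'}|X')+I(X';\Pi_{X'Y'}|Y')\le C.
\]
By symmetry between the players, assume that the first term is at most $C/2$. Since $X'Y$ is distributed as $X'Y'$, we have $I(Y;\Pi_{X'Y}|X')\le C/2$. Identifying transcripts with leaves, define
\[
\lambda=\Pr\big[a_X(\Pi_{X'Y})=0\big].
\]

{\noindent\bf Case 1}: $\lambda\le1/16$. Alice samples and announces $X'$, and the players run $\pi$ on $X'Y$, reaching a leaf $\ell$. Alice then says whether $a_X(\ell)>0$. If so, $p_{XY}(\ell)>0$, so the output of $\ell$ is $f(X,Y)$ and they terminate. If not, they run $\pi$ on $XY$. This protocol computes $[f,0]$.

The announcement and the first run have external cost
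\[
I(XY;X'\Pi_{X'Y})=I(Y;\Pi_{X'Y}|X')\le C/2,
\]
and Alice's next bit adds at most $h(\lambda)$. The internal cost of this part is no larger. The second run takes place with probability $\lambda$, and costs at most $C$ under the distribution at that point. By the chain rule the total cost is at most
\[
\frac C2+h(\lambda)+\lambda C\le\frac{9C}{16}+\frac38\le C-\frac1{16},
\]
where we used $h(1/16)<3/8$ and $C>1$.

{\noindent\bf Case 2}: $\lambda>1/16$. Alice privately samples $X'$ and an independent bit $J$ with $\Pr[J=1]=\epsilon$. She sets $\widetilde X=X'$ if $J=1$, and $\widetilde X=X$ otherwise. The players run $\pi$ on $\widetilde XY$. This computes $[f,\epsilon]$.

The transcript $\Pi$ depends on the other variables only through $\widetilde XY$. Put
\[
K=\ent(\Pi|XY)-\ent(\Pi|\widetilde XY)=I(\widetilde XJ;\Pi|XY).
\]
Then $I(XY;\Pi)=I(\widetilde XY;\Pi)-K$ and $I(X;\Pi|Y)=I(\widetilde X;\Pi|Y)-K$. Since $\widetilde X$ and $Y$ are independent given $X$, we also have
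\[
I(Y;\Pi|X)\le I(Y;\Pi|X\widetilde X)\le I(Y;\Pi|\widetilde X).
\]
So the cost of the new protocol under $\mu$ is at most the cost of $\pi$ on $\widetilde XY$ minus $K$, which is at most $C-K$.

Finally, $K\ge I(J;\Pi|XY)=I(J;XY\Pi)$. The last quantity is the expected divergence between the distribution of $J$ given $XY\Pi$ and the distribution of $J$. The event $a_X(\Pi)=0$ is determined by $X$ and $\Pi$, has probability $\epsilon\lambda$, and implies $J=1$. Therefore $K\ge\epsilon\lambda\log(1/\epsilon)\ge h(\epsilon)/32$.
\end{proof}

Publicly skipping the protocol with probability $\epsilon$ saves $\epsilon\IC^\ext(f,0)$ \cite[Theorem 7]{Li}. Averaging this bound and Theorem \ref{thm:pf}, with weights $1/33$ and $32/33$, gives the following.

\begin{corollary}\label{cor:pf}
For every non-constant total function $f$ and every $0\le\epsilon\le1/2$,
\[
\IC^\ext(f,0)-\IC^\ext(f,\epsilon)\ge\frac1{33}\Big(h(\epsilon)+\epsilon\IC^\ext(f,0)\Big).
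\]
\end{corollary}

\section{Tight examples}\label{sec:tight}

\subsection{The identity example}

Let $f(x,y)=x$ with $x\in[k]$ and $k\ge2$. Then $\IC^\ext(f,0)=\log k$. Fano's inequality under the uniform distribution gives $\IC^\ext(f,\epsilon)\ge\log k-h(\epsilon)-\epsilon\log(k-1)$. Hence Corollary \ref{cor:pf} is tight up to the factor $33$, simultaneously for all $k$ and $\epsilon$. The case $k=2$ shows that the constant $1/32$ in Theorem \ref{thm:pf} cannot be replaced by a number larger than $1$.

\subsection{The $\XOR$ example}

For $\XOR$ the prior-free saving also has order $h(\epsilon)$, and it can be computed exactly.

\begin{theorem}\label{thm:xor}
For every $0\le\epsilon\le1/2$,
\[
\IC^\ext(\XOR,\epsilon)=\IC(\XOR,\epsilon)=2-2h\Big(\frac{1-\sqrt{1-2\epsilon}}2\Big).
\]
\end{theorem}

\begin{proof}
Let $\theta=(1-\sqrt{1-2\epsilon})/2$. Each player sends the input bit flipped with probability $\theta$, and they output the $\XOR$ of the two messages. The error is $2\theta(1-\theta)=\epsilon$, and the external cost is at most $2-2h(\theta)$ under every distribution.

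For the lower bound take the uniform distribution, under which the two costs agree. At a leaf $\ell$ the bits $X$ and $Y$ are independent. Let $s_\ell$ and $t_\ell$ be the conditional means of $(-1)^X$ and $(-1)^Y$. The conditional error at $\ell$ is at least $(1-|s_\ell t_\ell|)/2$, so $\Ex|s_\ell t_\ell|\ge1-2\epsilon$. The cost is $\Ex[\psi(s_\ell)+\psi(t_\ell)]$, where
\[
\psi(s)=1-h\Big(\frac{1-s}2\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{s^{2k}}{2k(2k-1)}.
\]
For each $k$ we have $\Ex[s_\ell^{2k}+t_\ell^{2k}]\ge2\Ex|s_\ell t_\ell|^k\ge2(1-2\epsilon)^k$. So the cost is at least $2\psi(\sqrt{1-2\epsilon})=2-2h(\theta)$.
\end{proof}

For a large error this gives $\IC^\ext(\XOR,1/2-\epsilon)=2\epsilon/\ln2+O(\epsilon^2)$. The bounds in \cite{Li} were $2\epsilon$ and $4\epsilon$.

\section{Discussion and open problems}\label{sec:open}

Theorem \ref{thm:main} shows that the order of the external saving depends on the numerical values of the distribution, and not only on its support. Theorem \ref{thm:pf} shows that the smallest order, the linear one, disappears once we maximize over distributions. Our methods leave the following questions unanswered.

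\medskip
{\noindent\bf Problem 1}: Does one function realize a whole interval of exponents for internal information, or under distributions of full support? The protocol in Figure \ref{fig:walk} relies on the support being disconnected.

{\noindent\bf Problem 2}: Does every pair $f,\mu$ with $\IC^\ext_\mu(f,0)>0$ have an exponent, in the sense that the saving is $\epsilon^{\alpha+o(1)}$ for some $\alpha$?

{\noindent\bf Problem 3}: What is the best constant in Theorem \ref{thm:pf}? In particular, does $\IC^\ext(f,\epsilon)\le\IC^\ext(f,0)-h(\epsilon)$ hold for all non-constant $f$ and all $\epsilon\le1/2$?

{\noindent\bf Problem 4}: Does Theorem \ref{thm:pf} hold with an absolute constant for three players? Our proof uses the fact that replacing one player's input makes the inputs independent.

\begin{thebibliography}{CKLMS90}

\bibitem[BBCR13]{BBCR}
B.~Barak, M.~Braverman, X.~Chen, and A.~Rao, \emph{How to compress interactive communication}, SIAM J. Comput. \textbf{42} (2013).

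\bibitem[BGPW13]{BGPW}
M.~Braverman, A.~Garg, D.~Pankratov, and O.~Weinstein, \emph{From information to exact communication}, Proceedings of STOC, 2013.

\bibitem[Bra15]{Bra}
M.~Braverman, \emph{Interactive information complexity}, SIAM J. Comput. \textbf{44} (2015).

\bibitem[BSV11]{BSV}
N.~Boros, L.~Sz\'ekelyhidi Jr., and A.~Volberg, \emph{Laminates meet Burkholder functions}, arXiv:1109.4865, 2011.

\bibitem[Bur91]{Bur}
D.~L. Burkholder, \emph{Explorations in martingale theory and its applications}, \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX, Lecture Notes in Math., vol. 1464, Springer, 1991.

\bibitem[CKLMS90]{CKLMS}
I.~Csisz\'ar, J.~K\"orner, L.~Lov\'asz, K.~Marton, and G.~Simonyi, \emph{Entropy splitting for antiblocking corners and perfect graphs}, Combinatorica \textbf{10} (1990).

\bibitem[CT06]{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of information theory}, second ed., Wiley, 2006.

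\bibitem[DFHL18]{DFHL}
Y.~Dagan, Y.~Filmus, H.~Hatami, and Y.~Li, \emph{Trading information complexity for error}, Theory of Computing \textbf{14} (2018). Section numbers refer to arXiv:1611.06650.

\bibitem[Li18]{Li}
Y.~Li, \emph{Trading information complexity for error II: the case of a large error and external information complexity}, arXiv:1809.10219, 2018.

\bibitem[MI13]{MI}
N.~Ma and P.~Ishwar, \emph{The infinite-message limit of two-terminal interactive source coding}, IEEE Trans. Inform. Theory \textbf{59} (2013); arXiv:0908.3512.

\bibitem[Wun26]{Wun}
H.~Wunderlich, \emph{A note on exact external information complexity}, arXiv:2611.11488, 2026.

\end{thebibliography}

\end{document}
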